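# Bayesian Online Model Selection: The Optimal Dependence on the Number of Base Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta learner that must act through one of $M$ bandit algorithms faces a basic question: how many of them does it have to try? Afshar, Zhang and Pacchiano bound the Bayesian regret of this problem by $\widetilde O(d^\star M\sqrt T+\sqrt{MT})$, where $d^\star$ is the regret coefficient of the best base learner. They conjecture that $M$ can be replaced by $\sqrt M$ and leave the lower bound open. We show that on $K$ arms with bounded rewards, with the prior and the base learners known, the optimal Bayesian regret in the worst case is

$$\Theta\Big(\min\Big\{T,\ d^\star\sqrt{KT\log(1+M/K)}\Big\}\Big)$$

for all $K,M,T\ge2$ and $d^\star\ge\sqrt{\log T}$. The conjectured rate is therefore optimal for $M\le K$, and it can be improved exponentially for larger pools. The upper bound comes from a replay scheme that rejects most base learners without ever selecting them. For Gaussian rewards, we also obtain a bound that does not depend on $M$.

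## 1 Introduction

In a stochastic bandit problem, a learner repeatedly chooses an arm and receives a random reward from it. Its regret is the reward it loses by not always choosing the best arm. Many algorithms control regret, and which one works best depends on the environment. Online model selection leaves this choice to a meta learner, which decides in each round which of $M$ base learners to follow [Agarwal et al., 2017; Pacchiano et al., 2020].

In this paper, we consider the Bayesian version of the problem, due to Afshar et al. [2026]. Their algorithm, B-MS, maintains one posterior that is updated with the data of every base learner. This is natural because all base learners face the same arms. Rewards collected by one of them should help in judging the others.

Existing general-purpose guarantees do not reflect this. They grow polynomially in $M$ even on two arms, and they become vacuous once $M\ge T$. The difficulty is that a base learner may be an arbitrary adaptive procedure. To predict its behavior we need samples from the arms that it would pull, and we can obtain these only when some base learner chooses to pull them.

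We determine how much the common environment is worth. Our contributions are the following.

- **Bayesian Lower Bound.** We construct a prior and a pool on which every meta learner has regret $\Omega(\min\{T,d^\star\sqrt{KT\log(1+M/K)}\})$, even if it knows both. This answers the lower bound question of Afshar et al. for $K$-armed bandits.
- **Matching Oracle Guarantee.** We give an algorithm with regret $O\big((d^\star+\sqrt{\log T})\sqrt{KT\log(1+M/K)}\big)$ for arbitrary base learners and arbitrary bounded rewards. It follows the original protocol and simulates copies of the base learners offline.
- **Comparison with B-MS.** Some knowledge of the base learners is necessary. A method that learns about them only by selecting them, as B-MS does, cannot improve on $\sqrt M$.
- **Saturation under Gaussian Rewards.** For Gaussian arms, $\log(1+M/K)$ can be capped at $\log T$. The lower bound persists until it reaches order $\log T/\log\log T$.

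## 2 Preliminaries

**Bayesian Stochastic Bandits.** An environment $\nu$ assigns to each arm $a\in[K]$ a reward distribution $\nu(a)$ with mean $\mu(a)\in[0,1]$. Write $\mu^\star=\max_a\mu(a)$. The environment is drawn from a prior $\mathcal P$, and

$$\mathrm{BayesRegret}_T=\mathbb E\Big[\sum_{t=1}^T\big(\mu^\star-\mu(a_t)\big)\Big].$$

Throughout, $K,M,T\ge2$, logarithms are natural unless a base is shown, and implied constants are absolute. We put

$$Q=K\log(1+M/K),\qquad\text{so that }1\le Q\le M.$$

**Standard Inequalities.** Besides the inequalities of Hoeffding and Pinsker, we use two classical facts. Ville's inequality states that a nonnegative martingale satisfies $\mathbb P(\sup_n q_n\ge x)\le\mathbb E[q_0]/x$. Maclaurin's inequality states that if $S$ is a uniformly random $n$-subset of a finite set $A$, and $y_i\ge0$, then

$$\mathbb E\prod_{i\in S}y_i\le\Big(\frac1{|A|}\sum_{i\in A}y_i\Big)^n.\tag{1}$$

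## 3 Problem Setup

A base learner maps its own history of actions and rewards to a distribution over arms. The *pool* consists of $M$ base learners. In round $t$:

1. The meta learner chooses $i_t\in[M]$.
2. Learner $i_t$ draws an arm $a_t$, which yields $r_t\sim\nu(a_t)$.
3. The meta learner sees $(a_t,r_t)$, and this pair is appended to the history of learner $i_t$ only.

The meta learner cannot pull an arm by itself, restart a base learner, or alter its data. Let $u^i(n)$ be the total reward of the first $n$ pulls of learner $i$. Let $\mathrm{Regret}^i(n)$ be the sum of $\mu^\star-\mu(a)$ over those pulls.

**Definition 3.1 (Regret Coefficient).** Let $d^i(\nu,\delta)$ be the smallest $d\ge0$ such that learner $i$, run alone on $\nu$, satisfies $\mathrm{Regret}^i(n)\le d\sqrt n$ for all $n\le T$ with probability at least $1-\delta$. Set

$$d^\star=\sup_{\nu\in\mathrm{Supp}(\mathcal P)}\ \min_{i\in[M]}d^i(\nu,\delta).$$

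Here $n$ counts the learner's own pulls, as in Pacchiano et al. [2024]. Afshar et al. write their definition with the global round, but use the learner's own count in the proof of their optimism lemma. The global version is no larger than ours, so our lower bounds hold under either reading.

> **Objective.** Determine
> $$V(K,M,d,T)=\sup_{\text{prior and pool with }d^\star\le d}\ \ \inf_{\text{meta learner}}\ \mathrm{BayesRegret}_T,$$
> where rewards lie in $[0,1]$.

As usual for a Bayesian problem, the meta learner may depend on the whole specification, that is, on the prior and the pool. In particular, it knows $d^\star$ and can simulate any base learner.

Several earlier results bear on this objective. For unknown coefficients, Pacchiano et al. [2024] obtain $\widetilde O(d^\star M\sqrt T+(d^\star)^2\sqrt{MT})$, and Marinov and Zimmert [2021] show that a quadratic dependence is in general unavoidable. For a known bound $d\ge1$, the combiner of Cutkosky et al. [2020] gives $V=\widetilde O(d\sqrt{MT})$, the best previous bound that we know of. Agarwal et al. [2017] asked whether the dependence on $M$ can be logarithmic. Moradipari et al. [2022] and Kassraie et al. [2023] achieve this for linear reward models, with methods that train all models on shared data and choose exploratory actions themselves.

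The expression $\sqrt{KT\log(M/K)}$ is also the minimax regret of bandits with expert advice [Kale, 2014; Ito, 2024; Chase et al., 2025]. In that problem the advice of every expert is observed in every round. A base learner advances only when it is selected, so those upper bounds do not apply here. Our lower bound borrows two ideas from Ito and from Chase et al.: splitting the candidates into groups attached to separate arms, and bounding a mixture over one group by a second moment.

## 4 Methodology & Algorithm

Given $d\ge d^\star$, let $\beta=\sqrt{8\log T}$ and $\kappa=d+\beta$. Fix a target $v$ and a length $H\le T$. A history *fails* if some prefix, of length $n$, has total reward below $nv-\kappa\sqrt n$. It *passes* if it has length $H$ and does not fail.

A *trial* of a learner selects it repeatedly, starting from its current history, until that history fails or passes. A trial may take zero rounds. When we speak of a trial's $s$-th pull of an arm, we count from the start of the trial.

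The outer algorithm locates $\mu^\star$ by shrinking an interval $[v_0,v_0+g]$. It halts after $T$ rounds.

> **Algorithm 1: Replay Model Selection**
>
> 1. Set $v_0=0$, $g=1$ and $\varepsilon=\kappa\sqrt{Q/T}$.
> 2. While $g>6\varepsilon$:
>    - If $\mathrm{Search}(v_0+2g/3,\lceil36\kappa^2/g^2\rceil)$ returns *found*, increase $v_0$ by $g/3$.
>    - Replace $g$ by $2g/3$.
> 3. Run $\mathrm{Search}(v_0,T)$. Play any remaining rounds arbitrarily.

Search looks for a learner that passes. It tries $O(K)$ random learners and uses their rewards to screen the others.

> **Algorithm 2: $\mathrm{Search}(v,H)$**
>
> Set $A=[M]$, $R=32K$, $k_1=18R$, $k_2=18k_1$ and $k=k_1+k_2$. While $|A|>k$:
>
> 1. Draw disjoint sets $S_1,S_2\subset A$ of sizes $k_1,k_2$ uniformly at random. Run a trial of each member. If any passes, return *found*.
> 2. For each *cell* $(a,s)\in[K]\times[T]$, let $b_{a,s}$ be the number of trials in $S_1$ that pulled $a$ at least $s$ times. Define $N_{a,s}$ likewise for $S_2$. List, in order of occurrence, the $N_{a,s}$ rewards that trials in $S_2$ received on their $s$-th pull of $a$.
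> 3. If $1\le b_{a,s}\le N_{a,s}$, draw $Z_{a,s}$ uniformly from the first $b_{a,s}$ entries of this list, independently across cells. Otherwise the cell is *blank*.
> 4. *Replay* every other learner in $A$: simulate its trial on a copy, answering its $s$-th pull of $a$ with $Z_{a,s}$. The replay *stalls*, and ends, if it requests a blank cell.
> 5. Remove from $A$ the set $S_1\cup S_2$ and every learner whose replay failed.
>
> Finally, run a trial of each learner left in $A$. Return *found* if one passes, and *none* otherwise.

Evaluating bandit algorithms on logged rewards is an established idea [Li et al., 2011; Mandel et al., 2015; Meng et al., 2026]. Using a small random sample to dispose of most remaining candidates follows the pattern of Clarkson [1995].

The new issue is coverage. Which cells are blank depends on the logged rewards, and the same rewards determine which cells a replay requests. We show that $O(K)$ trials suffice despite this dependence. The pilot set $S_1$ makes the sampled positions independent of the rewards stored there, which keeps the replays unbiased.

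## 5 Analysis

We state the assumptions and key lemmas, and then the two main theorems with proof sketches. Complete proofs are in Appendix A.

### 5.1 Assumptions

The upper bounds use the following conditions.

1. **(Light Tails)** Each centered reward is $1$-subgaussian. This covers rewards in $[0,1]$ and unit-variance Gaussians.
2. **(Confidence Level)** $\delta\le T^{-2}$. Afshar et al. take $\delta=(MT)^{-2}$.

### 5.2 Key Lemmas

Fix an environment $\nu$ and a learner $i^\star$ with $d^{i^\star}(\nu,\delta)\le d$. Call a run of $i^\star$ *sound* if $u^{i^\star}(n)\ge n\mu^\star-\kappa\sqrt n$ for all $n\le T$. Let $q_n$ be the conditional probability, given its first $n$ pulls, that the run is not sound.

**Lemma 5.1 (Good Event).** With probability at least $1-3/T$, both of the following hold throughout the $T$ rounds:

- Every history that occurs satisfies $|u^i(n)-n\mu^\star+\mathrm{Regret}^i(n)|\le\beta\sqrt n$.
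- The history of $i^\star$ satisfies $q_n\le1/T$.

*Proof.* Appendix A.1.

For a set $A$ of learners with fixed histories, a *sample of size $n$* consists of independent trials of $n$ learners drawn uniformly from $A$, with or without replacement. For two sequences, put $Y(f,f')=\max\{f_s:f_s>f'_s\}$, with $\max\emptyset=0$.

**Lemma 5.2.** Fix an arm. Let $f_s$ and $f'_s$ count the trials that pull it at least $s$ times in samples of sizes $n$ and $18n$, respectively. Then $\mathbb E\,Y(f,f')\le4$, whatever the dependence between the two samples.

*Proof.* Appendix A.1.

For the next lemma, define a replay for every $i\in A$, from its history at the start of the iteration, whether or not a real trial has passed.

**Lemma 5.3 (Replay).** Condition on the past at the start of an iteration of Search.

1. The replay of each learner is an initial segment of a run that has the law of that learner's trial.
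2. The replay of a uniformly random member of $A$ stalls with probability at most $1/4$.

*Proof.* Appendix A.1.

**Lemma 5.4.** From any starting histories, a call to Search runs $O(Q)$ trials in expectation.

*Proof.* Appendix A.1.

**Theorem 5.5 (Lower Bound).** For every $d\ge1$ there are a prior with rewards in $[0,1]$ and a pool of deterministic learners, with $d^\star\le d$ even at $\delta=0$, such that every meta learner has

$$\mathrm{BayesRegret}_T\ge\tfrac1{70}\min\Big\{T,\ d\sqrt{KT\log(1+M/K)}\Big\}.$$

*Proof sketch.* The full proof is in Appendix A.2. Every learner first spends $h\approx T/Q$ rounds on an uninformative arm with gap about $d/\sqrt h$. It then tests a guess about another arm, and returns to the first arm for good if the guess is refuted. About $M/K$ guesses concern each arm, and ruling out an arm takes about $\log(1+M/K)$ samples. A wrong learner supplies two samples on average. The horizon is therefore too short to find the right learner.

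**Theorem 5.6 (Upper Bound).** Algorithm 1, run with $d\ge d^\star$, satisfies

$$\mathrm{BayesRegret}_T=O\Big((d+\sqrt{\log T})\sqrt{KT\log(1+M/K)}\Big).$$

The same bound holds for the expected regret in each environment in the support of the prior.

*Proof sketch.* The full proof is in Appendix A.3. With high probability the interval always contains $\mu^\star$. By Lemma 5.4, a call at width $g$ then costs $O(Q\kappa^2/g)$, and these costs form a geometric series. The last call costs $O(\varepsilon T+\kappa\sqrt{QT})$.

### 5.3 Understanding the Theoretical Guarantee

Regret never exceeds $T$. For $\delta\le T^{-2}$ and $d\ge\sqrt{\log T}$, the two theorems therefore give

$$V(K,M,d,T)=\Theta\Big(\min\Big\{T,\ d\sqrt{KT\log(1+M/K)}\Big\}\Big).$$

(The case $d<1$ arises only for $T=2$, where a pool that always pulls an arm of gap $1/2$ gives the lower bound.)

- **Number of Base Learners $M$:** For $M\le K$ the rate is $d\sqrt{MT}$, so the conjecture of Afshar et al. identifies the best possible dependence. For larger pools, regret grows only as $\sqrt{\log(1+M/K)}$.
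- **Regret Coefficient $d^\star$:** Linear dependence is necessary, and it multiplies the cost of selection. An unrestricted player has regret $O(\sqrt{KT})$ [Audibert and Bubeck, 2009]. For $M\ge K$, having to act through the pool thus costs a factor $d^\star\sqrt{\log(1+M/K)}$.
- **Horizon $T$:** The worst-case regret is $o(T)$ exactly when $d^2K\log(1+M/K)=o(T)$. This allows pools far larger than the horizon.

## 6 Comparison with B-MS

B-MS learns about a base learner only by selecting it. A standard needle-in-a-haystack argument shows that no method of this kind attains Theorem 5.6, whatever its posterior.

**Proposition 6.1.** For every $d\ge1$ there are a known two-armed environment and a pool with $d^\star\le d$ that have the following property. Any meta learner whose rule does not depend on the pool has regret at least $\frac14\min\{T,d\sqrt{MT}\}$ for some ordering of the pool.

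*Proof.* Appendix A.4.

With two arms, $M=T$ and $d=1$, such methods have linear regret in the worst case. Algorithm 1 has regret $O(\sqrt T\log T)$ on every pool with these parameters.

## 7 Gaussian Rewards

The prior in Theorem 5.5 hides information in the fine structure of the rewards. The experiments of Afshar et al. use unit-variance Gaussians, which have no such structure. The logarithm remains necessary for these rewards, but it eventually stops growing.

**Theorem 7.1.** Suppose that rewards are Gaussian with variance one and means in $[0,1]$.

1. If $\delta\le T^{-2}$ and $d^\star\le d$, some meta learner has Bayesian regret
$$O\Big((d+\sqrt{\log T})\sqrt{KT\min\{\log(1+M/K),\ \log T\}}\Big).$$
2. Let $T$ exceed an absolute constant, and let $3\le K\le\sqrt T$, $\delta\ge T^{-4}$ and $d\ge1$. There are a prior and a pool with $d^\star\le d$ on which every meta learner has Bayesian regret
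$$\Omega\Big(\min\Big\{T,\ d\sqrt{KT\min\{\log(1+M/K),\ \log T/\log\log T\}}\Big\}\Big).$$

*Proof.* Appendix A.5.

## 8 Discussion and Future Work

Two gaps remain. For $1\le d<\sqrt{\log T}$, Theorems 5.5 and 5.6 differ by a factor of order at most $\sqrt{\log T}$. For Gaussian rewards and very large pools, Theorem 7.1 leaves a further factor of $\sqrt{\log\log T}$.

Algorithm 1 saves interaction at the expense of computation, since it simulates every surviving learner. Its constants are large, and we have not optimized them. It would be useful to know whether posterior sampling combined with simulation attains the same rate, and what replaces $K\log(1+M/K)$ for structured action sets.

## 9 Conclusion

On $K$ arms, a known pool of $M$ base learners has effective size $K\log(1+M/K)$. A suitable prior forces any meta learner to try that many learners, and replay shows that this many per search suffice. For $d^\star\ge\sqrt{\log T}$, this determines the worst-case Bayesian regret of online model selection up to absolute constants.

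## A Appendix

### A.1 PROOFS OF THE KEY LEMMAS

When counting trials, we let a call to Search finish even if it runs past round $T$. This can only increase the count.

**Proof of Lemma 5.1.** The quantity inside the absolute value is a sum of $n$ martingale differences, each $1$-subgaussian. It exceeds $\beta\sqrt n$ in a given direction with probability at most $T^{-4}$.

At most $T$ learners are ever selected, and each begins a fresh run at its first selection. Take a union bound over these learners, in order of first selection, and over $n\le T$. The first statement fails with probability at most $2T^{-2}$.

The same tail bound gives $q_0\le\delta+T^{-3}\le2T^{-2}$. Since $(q_n)$ is a nonnegative martingale, Ville's inequality shows that the second statement fails with probability at most $2/T$. ∎

**Proof of Lemma 5.2.** Let $G(s)$ be the probability that a trial of a uniform member of $A$ pulls the arm at least $s$ times. By independence or by (1), for every real $\lambda$,

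$$\mathbb Ee^{\lambda f_s}\le\exp\big((e^\lambda-1)nG(s)\big).$$

The same holds for $f'_s$ with $18n$ in place of $n$.

Fix $j\in[n]$. Let $\tau\ge0$ be the largest integer with $G(\tau)\ge j/(6n)$. It exists because $G(0)=1$ and $G(T+1)=0$.

If $Y(f,f')=j$, then $f_s=j>f'_s$ for some $s$. Both sequences are nonincreasing. So $f'_\tau<j$ if $s\le\tau$, and $f_{\tau+1}\ge j$ if $s>\tau$. Chernoff bounds with $\lambda=-\log3$ and $\lambda=\log6$ give

$$\mathbb P(f'_\tau<j)\le(3e^{-2})^j\le2^{-j},\qquad\mathbb P(f_{\tau+1}\ge j)\le(e^{5/6}/6)^j\le2^{-j}.$$

Hence $\mathbb EY(f,f')\le2\sum_{j\ge1}j2^{-j}=4$. Only the marginal laws of the two samples were used. ∎

**Proof of Lemma 5.3.** Attach to each cell an infinite sequence $X_{a,s,1},X_{a,s,2},\dots$ of draws from $\nu(a)$. All these draws are independent of one another, of $S_1$ and $S_2$, and of the trials in $S_1$. When a trial in $S_2$ makes its $s$-th pull of $a$, give it the first unused entry of cell $(a,s)$. This generates the trials with the correct law. The list in step 2 is then $X_{a,s,1},\dots,X_{a,s,N_{a,s}}$.

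In each cell, shuffle the first $b_{a,s}$ entries by an independent uniform permutation. Call the resulting array $X'$. Since $b$ is independent of $X$, the array $X'$ has the law of $X$ and is independent of $b$. Therefore the variables

$$\bar Z_{a,s}=X'_{a,s,\max\{1,b_{a,s}\}}$$

are independent, with laws $\nu(a)$. We may take $Z=\bar Z$ on the cells that are not blank. A replay on the complete table $\bar Z$ has the law of a trial, which proves part 1.

For part 2, draw $R$ learners independently and uniformly from $A$. Run copies of their trials one after another on $X'$, each pull taking the first entry of its cell that no copy has used. Call these runs *ghosts*. They form a sample of size $R$. Let $F_{a,s}$ be the number of ghosts that request cell $(a,s)$.

A ghost is *spoiled* if it requests a blank cell, or a cell from which earlier ghosts have already taken at least $b_{a,s}$ entries. Spoiled ghosts still run to completion.

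*Step 1: for each $j\in[R]$, the stalling probability is at most the probability that ghost $j$ is spoiled.* Condition on $X$, on all the real trials, and on the first $j-1$ ghosts, including the permutation values that they revealed. Consider the cells that are not blank and from which fewer than $b_{a,s}$ entries have been taken. The unrevealed parts of their permutations are uniform and independent.

Ghost $j$ requests each cell at most once. Its conditional law, up to the moment it is spoiled, is therefore unchanged if in these cells it receives entry number $b_{a,s}$ in place of the first unused entry. After this change it is a replay of a uniform learner on $Z$, up to that moment. If it is never spoiled, that replay does not stall.

*Step 2: at most $8K$ ghosts are spoiled in expectation.* Fix an arm $a$. A ghost can be spoiled at $(a,s)$ only if

$$F_{a,s}>b_{a,s}\qquad\text{or}\qquad b_{a,s}>N_{a,s}.$$

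Let $s_0$ be the least such $s$, if there is one. Every ghost spoiled on arm $a$ has requested $(a,s_0)$, so there are at most $F_{a,s_0}$ such ghosts.

If $F_{a,s_0}>b_{a,s_0}$, then $F_{a,s_0}\le Y(F_{a,\cdot},b_{a,\cdot})$. Otherwise, $F_{a,s_0}\le b_{a,s_0}\le Y(b_{a,\cdot},N_{a,\cdot})$. The counts $F$, $b$ and $N$ come from samples of sizes $R$, $18R$ and $18^2R$. Two applications of Lemma 5.2 bound the expected number of ghosts spoiled on arm $a$ by $8$.

Averaging Step 1 over $j$, the stalling probability is at most $8K/R=1/4$. ∎

**Proof of Lemma 5.4.** Consider an iteration that starts with the set $A$. Let $A'$ be the set at its end, taken to be empty if Search returns. Let $p$ be the probability that a trial of a uniform member of $A$ passes.

If $p>1/4$, then by (1) all $k$ real trials fail with probability at most $(3/4)^k\le1/2$. If $p\le1/4$, note that the replay of every member of $A'$ either passed or stalled. Lemma 5.3 then gives $\mathbb E|A'|\le(p+1/4)|A|$. In both cases $\mathbb E|A'|\le|A|/2$.

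For $M>k$, Markov's inequality bounds the expected number of iterations by

$$\sum_{j\ge0}\min\{1,2^{-j}M/k\}\le\log_2(M/k)+3.$$

The expected number of trials is thus at most $k(\log_2(M/k)+4)$. For $M\le k$ it is at most $M$. Since $k$ is a constant multiple of $K$, both bounds are $O(Q)$. ∎

### A.2 PROOF OF THEOREM 5.5

Set

$$K'=\min\{K-1,M\},\qquad L=\lfloor M/K'\rfloor,\qquad w=\max\{0,\lfloor\log_2L\rfloor-2\},$$

$$Q_0=K'(w+1),\qquad h=\max\{16,\lceil8T/Q_0\rceil\},\qquad\Delta=\min\{1/2,\ d/\sqrt h\}.$$

**The prior.** Arms $1,\dots,K'$ are *key arms*. The others are *idle arms*, with constant reward $1/2-\Delta$. Fix an injection $\psi:\{0,1\}^L\to(0,1/2]$. A key arm returns $1/2\pm\psi(x)$, where $x$ is a fresh random string and the sign is fair and independent. Thus every key arm has mean $1/2$, and its reward reveals $x$.

The prior draws $(a^\star,j^\star)$ uniformly from $[K']\times[L]$. On arm $a^\star$ the string is uniform subject to $x_{j^\star}=1$. On the other key arms it is uniform.

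**The pool.** For $(a,j)\in[K']\times[L]$, learner $(a,j)$ first pulls an idle arm $h$ times. It then pulls arm $a$ until it sees a string with $x_j=0$, and idles forever after that. The remaining learners always idle.

Learner $(a^\star,j^\star)$ has regret $\Delta\min\{n,h\}\le d\sqrt n$ with certainty. Hence $d^\star\le d$.

**A reference environment.** Fix a meta learner. Let $\mathbb P_a$ be the law of the interaction given $a^\star=a$. Let $\mathbb P_0$ be its law when all strings are uniform. Write $N_a$ for the number of pulls of key arm $a$ and $N=\sum_aN_a$. Define

$$E_a=\{N_a\le w,\ N\le T/2\}.$$

At most $T/h$ learners reach a key arm. Under $\mathbb P_0$, each key pull sends its learner back to idling with conditional probability $1/2$. Hence $\mathbb E_0N\le2T/h$, and Markov's inequality gives

$$\frac1{K'}\sum_a\mathbb P_0(E_a)\ge1-\frac{2T}{hQ_0}-\frac4h\ge\frac12.$$

**Change of measure.** The event $E_a$ is determined by the first $w$ rewards of arm $a$, the reward sequences of the other arms, and the meta learner's randomness. On these variables,

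$$\frac{d\mathbb P_a}{d\mathbb P_0}=\frac{2^w}{L}\sum_{j=1}^L\mathbf 1\{x_j=1\text{ in each of the first }w\text{ strings of arm }a\}.$$

Under $\mathbb P_0$ this ratio has mean $1$ and variance $(2^w-1)/L\le1/4$. The total variation distance is therefore at most $1/4$. It follows that $E_{a^\star}$ has probability at least $1/4$. On that event at least $T/2$ pulls are idle, so $\mathrm{BayesRegret}_T\ge\Delta T/8$.

**Constants.** Since $h\le\max\{16,9T/Q_0\}$ and $d\ge1$, we have $\Delta\ge\frac14\min\{1,d\sqrt{Q_0/T}\}$.

If $M\le K-1$, then $Q_0=M\ge Q$. Otherwise $K'\ge K/2$ and $1+M/K\le L+2\le9^{w+1}$, so $Q\le2\log(9)\,Q_0\le4.4\,Q_0$. The theorem follows from $32\sqrt{4.4}<70$. ∎

### A.3 PROOF OF THEOREM 5.6

Fix $\nu$ and $i^\star$ as in Section 5.2. We show that the expected regret is $O(\kappa\sqrt{QT})$. We may assume $\kappa^2Q\le T$, since otherwise the claim is trivial. As $\varepsilon\ge T^{-1/2}$, there are $O(\log T)$ calls to Search.

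**The good learner survives.** If $v\le\mu^\star$, a failing history of $i^\star$ cannot extend to a sound run. On the event of Lemma 5.1, no real trial of $i^\star$ fails at such a target, since that would give $q_n=1$.

Now consider an iteration that starts with $v\le\mu^\star$ and $q_n\le1/T$. By Lemma 5.3, the replay of $i^\star$ fails with conditional probability at most $1/T$. By Lemma 5.4, the expected total number of iterations is $O(Q\log T)$.

Let $\mathcal E$ be the event that the conclusions of Lemma 5.1 hold and none of these replays fails. Then

$$T\,\mathbb P(\mathcal E^c)=O(Q\log T)=O(\kappa^2Q)=O(\kappa\sqrt{QT}).$$

On $\mathcal E$, Search never returns *none* at a target $v\le\mu^\star$. We work on $\mathcal E$ from now on.

**The interval contains $\mu^\star$.** This is true initially. If a call in step 2 returns *none*, then $\mu^\star<v_0+2g/3$. If it returns *found*, some learner has

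$$Hv-\kappa\sqrt H\le u^i(H)\le H\mu^\star+\beta\sqrt H.$$

Then $\mu^\star\ge v-2\kappa/\sqrt H\ge v_0+g/3$. In both cases the new interval contains $\mu^\star$.

The last call therefore cannot return *none*. It returns *found* only when a history has length $T$, so it occupies all remaining rounds.

**The regret of one learner.** Suppose that learner $i$ is selected $n\ge1$ times in total. Charge its whole regret to the call in which it was last selected. Let that call have parameters $v,H$ and width $g$. Then $n\le H$, and the history of length $n-1$ did not fail. Since $\mu^\star-v\le g$ and $1\le\beta\le\kappa$,

$$\mathrm{Regret}^i(n)\le1+(n-1)(\mu^\star-v)+(\kappa+\beta)\sqrt n\le ng+3\kappa\sqrt n.\tag{2}$$

**Summation.** In step 2 we have $H\le37\kappa^2/g^2$, so (2) is at most $56\kappa^2/g$. The widths decrease by the factor $2/3$ and exceed $6\varepsilon$, so their reciprocals sum to at most $1/(2\varepsilon)$. By Lemma 5.4, these calls are charged $O(Q\kappa^2/\varepsilon)=O(\kappa\sqrt{QT})$ in expectation.

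Let $J$ be the number of trials in the last call. By (2) and Cauchy–Schwarz, that call is charged at most $6\varepsilon T+3\kappa\sqrt{JT}$. By Lemma 5.4 and Jensen's inequality, this has expectation $O(\kappa\sqrt{QT})$. Averaging over $\nu\sim\mathcal P$ completes the proof. ∎

### A.4 PROOF OF PROPOSITION 6.1

Let $h=\lceil2T/M\rceil$ and $\Delta=\min\{1,d/\sqrt h\}$. The arms have constant rewards $1$ and $1-\Delta$. One learner pulls the worse arm $h$ times and the better arm afterwards, so $d^\star\le d$. All other learners always pull the worse arm.

Place the special learner at a uniformly random index. Consider the run in which every selection produces the worse arm. In that run, at most $T/h\le M/2$ indices are selected more than $h$ times. With probability at least $1/2$ the special index is not among them, and then the true run coincides with this one.

The regret averaged over orderings is thus at least $\Delta T/2$. The claim follows from $h\le\max\{1,4T/M\}$. ∎

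### A.5 PROOF OF THEOREM 7.1

**Part 1.** In view of Theorem 5.6, it suffices to attain the bound with $\log T$. Run Algorithm 1 with $Q$ replaced by $K\log T$, and with the following version of Search.

Let $N_a$ be the number of pulls of arm $a$ so far, and $\hat\mu_a$ their average reward. Let

$$\mathcal C=\big\{\theta\in[0,1]^K:\ |\theta_a-\hat\mu_a|\le\beta/\sqrt{N_a}\text{ whenever }N_a\ge1\big\}.$$

A learner is *eligible* if it has not been tried in this call and, for some mean vector $\theta\in\mathcal C$, its trial would fail with probability at most $1/T$. Try eligible learners one at a time, updating $\mathcal C$ after each trial. Return *found* when one passes, and *none* when no learner is eligible.

We may assume $K\le T$. Then $\mu\in\mathcal C$ throughout, except with probability $2KT^{-3}\le2T^{-2}$. Intersect this event with that of Lemma 5.1. On the intersection, when $v\le\mu^\star$, learner $i^\star$ stays eligible until it is tried, and it does not fail. The proof in A.3 therefore applies once we show that each call starts $O(K\log T)$ trials in expectation while $\mu\in\mathcal C$, within the $T$ rounds.

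Consider such a trial, with witness $\theta$. Let $m_a$ be its number of pulls of arm $a$. Put $W=\sum_am_a/(N_a+1)$, with $N_a$ taken at the start of the trial. Since $\theta,\mu\in\mathcal C$,

$$D:=\sum_am_a(\theta_a-\mu(a))^2\le8\beta^2W=64W\log T.$$

Let $\Lambda=d\mathbb P_\mu/d\mathbb P_\theta$ be the likelihood ratio of the trial. For Gaussian rewards, $\Lambda^2e^{-D}$ evolves as a mean-one martingale under $\mathbb P_\theta$. Let $B$ be the event that the trial fails and $W\le1/128$. On $B$ we have $e^D\le\sqrt T$, so Cauchy–Schwarz gives

$$\mathbb P_\mu(B)\le\big(\mathbb P_\theta(B)\,\mathbb E_\theta[\Lambda^2\mathbf 1_B]\big)^{1/2}\le T^{-1/4}.$$

Thus, with conditional probability at least $1-2^{-1/4}$, the trial passes or has $W>1/128$.

A trial multiplies $\prod_a(N_a+1)$ by at least $1+W$. This product is at most $(T+1)^K$ within the horizon, and a pass ends the call. So at most $2+K\log(T+1)/\log(129/128)$ trials pass or have $W>1/128$, allowing for one that runs past round $T$. The expected number of trials is therefore $O(K\log T)$. ∎

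**Part 2.** All $o(1)$ terms below tend to zero as $T\to\infty$, uniformly in the other parameters. Set

$$K'=\min\{K-2,M\},\qquad w=\min\Big\{\lfloor\log_2(M/K')\rfloor,\Big\lfloor\frac{\log T}{40\log\log T}\Big\rfloor\Big\},\qquad\rho=\lfloor w/8\rfloor,$$

$$h=\Big\lceil\frac{8T}{K'(\rho+1)}\Big\rceil,\qquad\Delta=\min\Big\{\frac12,\frac d{2\sqrt h}\Big\},\qquad\eta=(\log T)^{-2}.$$

For a binary string $x$, write $\theta_\ell(x)=\sum_{j\le\ell}x_j\eta^j$.

*The prior.* One *prize arm* has mean $1$. There are $K'$ key arms, and all other arms are idle with mean $1-\Delta$. Draw $a^\star$ uniformly from $[K']$. Key arm $a$ has a secret $\xi_a\in\{0,1\}^{w+1}$ and mean $\theta_{w+1}(\xi_a)\le1/2$. The first $w$ digits of all secrets are independent fair bits. The last digit of $\xi_a$ is $\mathbf 1\{a=a^\star\}$.

*The pool.* There is a learner $(a,x)$ for each key arm $a$ and each $x\in\{0,1\}^{w+1}$ with $x_{w+1}=1$. This uses $K'2^w\le M$ learners, and the rest always idle.

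Learner $(a,x)$ idles for $h$ pulls and then performs tests at levels $\ell=1,\dots,w+1$. Test $\ell$ pulls arm $a$ exactly $m_\ell=\lceil192\,\eta^{-2\ell}\log T\rceil$ times. It accepts if the average reward is within $\eta^\ell/2$ of $\theta_\ell(x)$. After a rejection, the learner idles forever. After $w+1$ acceptances, it pulls the prize arm forever.

Say that test $\ell$ *errs* if the first $\ell-1$ digits of $x$ agree with $\xi_a$ and its verdict on digit $\ell$ is incorrect. The digits beyond $\ell$ contribute at most $\eta^\ell/4$ to the mean. An error therefore requires average noise of magnitude at least $\eta^\ell/4$, which has probability at most $2T^{-6}$. At most $T$ tests are started, so with probability $1-o(1)$ none errs.

We have $\sum_\ell m_\ell\le T^{1/10+o(1)}$ and $h\ge\sqrt T/\log T$. Hence $\sum_\ell m_\ell\le\sqrt h/2$ for large $T$. Except with probability $2(w+1)T^{-6}\le\delta$, learner $(a^\star,\xi_{a^\star})$ has regret $\Delta n$ for $n\le h$, and at most $\Delta h+\sqrt h/2\le d\sqrt h$ afterwards. Thus $d^\star\le d$.

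*A stopped process.* Fix a meta learner and a key arm $a$. Stop the interaction early, just before the reward is drawn, when either of the following happens:

1. A $(\rho+1)$-st distinct learner is about to pull $a$.
2. A test of level $w+1$ is about to begin on $a$.

Let $\mathbb P_a$ be the law given $a^\star=a$, and $\mathbb P_0$ the law when all last digits are zero. Let $\mathbb Q_a$ be like $\mathbb P_0$, except that tests of level $\ell\le w$ on arm $a$ receive rewards with mean $\theta_\ell(\xi_a)$.

For the stopped process, the chain rule bounds the relative entropy of either $\mathbb P_a$ or $\mathbb P_0$ with respect to $\mathbb Q_a$ by

$$\rho\sum_{\ell\le w}m_\ell\,\eta^{2\ell+2}\le193\,\rho w\,\eta^2\log T=o(1).$$

By Pinsker's inequality, the three stopped laws are within $o(1)$ in total variation.

*The first stopping rule.* At most $T/h\le K'(\rho+1)/8$ learners ever reach a key arm. So at most one eighth of the key arms are pulled by more than $\rho$ learners. Averaged over $a$, rule 1 applies with probability at most $1/8$ under $\mathbb P_0$, and hence at most $1/8+o(1)$ under $\mathbb Q_a$.

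*The second stopping rule.* Under $\mathbb Q_a$, digit $\ell\le w$ of $\xi_a$ influences nothing until a test of level $\ell$ first begins on $a$. Let $B_\ell$ indicate that the learner starting that test has the wrong $\ell$-th digit. If no such test begins, let $B_\ell$ be an independent fair bit. Then $B_1,\dots,B_w$ are independent fair bits.

The bound on test errors also holds under $\mathbb Q_a$. If no test errs, a learner with a wrong $\ell$-th digit never goes beyond level $\ell$. The learners counted by $\sum_\ell B_\ell$ are then distinct, and none of them reaches level $w+1$. So rule 2 can apply without rule 1 only if $\sum_\ell B_\ell\le\rho-1$.

This is impossible if $\rho=0$. Otherwise $w\ge8$, and Hoeffding's inequality bounds its probability by $e^{-2w(3/8)^2}\le e^{-9/4}<1/8$.

*Conclusion.* Transfer these bounds to $\mathbb P_a$ and average over $a$. With probability at least $3/4-o(1)$, no test errs and no test of level $w+1$ begins on $a^\star$. The prize arm is then never pulled, and every round costs at least $\Delta$. For large $T$ this gives

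$$\mathrm{BayesRegret}_T\ge\Delta T/2=\Omega\Big(\min\big\{T,\ d\sqrt{K'(w+1)T}\big\}\Big).$$

If $M\le K-2$, then $K'(w+1)=M\ge Q$. Otherwise $K'\ge K/3$ and $\lfloor\log_2(M/K')\rfloor+1\ge\frac12\log_2(1+M/K)$. In both cases,

$$K'(w+1)=\Omega\big(K\min\{\log(1+M/K),\ \log T/\log\log T\}\big),$$

which proves the claim. ∎
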